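\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bY}{\overline{Y}}
\newcommand{\bL}{\overline{\mathcal{L}}}
\newcommand{\Rad}{\mathfrak{R}}

\title{A Short Analysis of Learning with Multiple Complementary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be trained from \emph{multiple complementary labels} (MCLs), which are random sets of wrong classes. Feng et al.\ (2020) showed this by giving an \emph{unbiased risk estimator} and an \emph{estimation error bound} for its minimizer. We give a short, elementary proof of both results. Unbiasedness follows from the probability that one class is listed. The error bound follows by replacing the training examples with random signs one at a time, comparing every hypothesis with the one that is best for the remaining terms. The proof uses no binomial identities, symmetrization, contraction theorem or union bound, and the only result it quotes is McDiarmid's inequality. It gives a smaller bound under the same assumptions.
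\end{abstract}

\section{Introduction}
Exact labels are often the most expensive part of a dataset, and weakly supervised learning asks what can be done with cheaper substitutes. Examples include \emph{noisy labels} \citep{natarajan}, \emph{partial labels} \citep{cid12}, and \emph{complementary labels} \citep{ishida17,ishida19}, each of which rules out one class.

\citet{feng} studied examples that rule out several classes at once. Their main result has two parts: a corrected loss recovers the classification risk (their Theorem~3), and its empirical minimizer obeys an estimation error bound (their Theorem~4). For the first part, they recover the class posterior by counting the label sets that contain one or two given classes. For the second, they bound a two-sided uniform deviation for every set size and symmetrize it. They then split the loss into positive and negative parts, absorb the label indicators into the random signs, and apply a vector contraction theorem class by class.

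In this paper, we obtain both parts from two short lemmas. The first (Section~\ref{sec:virtual}) computes the mean and the $\ell_1$-norm of the coefficients of the corrected loss, which is all we need to know about MCLs. The second (Section~\ref{sec:bound}) passes directly from a centered loss to a random linear form in the scores. The resulting bound implies that of \citet{feng}, and improves its complexity term by a factor of order $k$ for the smallest and the largest label sets, where $k$ is the number of classes.

\citet{feng} weight the set sizes by their probabilities when proving the bound, and by their observed frequencies in the main text. Our theorem covers both estimators, each with its own weights in the bound. Section~\ref{sec:weights} shows that the weights must match in general.

\section{Related Work}
This section fixes notation and describes the earlier arguments closest to ours.

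\subsection{Multi-Class Classification}
Let $(\x,y)\sim p(\x,y)$, with $\x\in\mathcal{X}\subseteq\mathbb{R}^d$ and $y\in\cY=\{1,\dots,k\}$. For a loss $\cL:\mathbb{R}^k\times\cY\to\mathbb{R}_+$, the risk of $f:\mathcal{X}\to\mathbb{R}^k$ is $R(f)=\E\,\cL(f(\x),y)$. A hypothesis class $\cF$ has coordinate classes $\cG_y=\{f_y\mid f\in\cF\}$, whose Rademacher complexities \citep{bm} are
\[
\Rad_m(\cG_y)=\E_{\x_1,\dots,\x_m}\E_{\sigma_1,\dots,\sigma_m}\sup_{f\in\cF}\frac1m\sum_{i=1}^m\sigma_i f_y(\x_i).
\]
Here the $\x_i\sim p(\x)$ and the uniform signs $\sigma_i$ are independent. Expectations are always taken over signs first, suprema are assumed measurable as usual, $\|\cdot\|$ is the Euclidean norm, and $\I[\cdot]$ is the indicator.

We use the inequality of \citet{mcd} in the following form. Let $\Phi$ be a function of $n$ independent variables that changes by at most $c_i$ when only the $i$-th variable changes. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,
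\begin{equation}\label{eq:mcd}
\Phi\le\E\Phi+\sqrt{\tfrac12\log\tfrac1\delta\,\textstyle\sum_{i}c_i^2}.
\end{equation}
When $\Phi$ is a uniform deviation, $\E\Phi$ is usually bounded by symmetrization followed by the vector contraction theorem of \citet{maurer}. That theorem extends the term-by-term argument of \citet{mz}, and its constant $\sqrt2$ comes from the sharp Khintchine inequality of \citet{szarek}. We borrow the term-by-term scheme and Maurer's idea of bounding a norm by a random sum, but none of these theorems.

\subsection{Complementary-Label Learning}
\citet{ishida19} gave the unbiased estimator for one complementary label and an arbitrary loss. Its extension to MCLs appears in both \citet{feng} and \citet{cao}. The latter write the loss in the form we use, and give an error bound for arbitrary convex weights on the set sizes. \citet{chiang} recover the risk identity within a general framework of contamination matrices. For the related model of subset membership queries, \citet{su} again recover $p(\x,y)$ by combinatorial identities, and bound two-sided deviations conditionally on the responses.

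Our first lemma applies established ideas. Unbiased substitutes for a one-hot label are known as \emph{virtual labels} \citep{cid12,cid14}, and dividing by an inclusion probability is due to \citet{ht}. \citet{natarajan} treat a corrected loss as a single Lipschitz function. \citet{vrw} control its size by an $\ell_1$-norm and combine data sources through a sum of squares, as we do.

\section{Multiple Complementary Labels}
We recall the model and isolate the two facts about it that the proofs need.

\subsection{Data Generation Process}
The data $\{(\x_i,\bY_i)\}_{i=1}^n$ are independent copies of $(\x,\bY)$. The size $s=|\bY|\in\{1,\dots,k-1\}$ has law $p(s)$, and for every set $\bY\subset\cY$ of size $j$,
\begin{equation}\label{eq:model}
\overline{p}(\x,\bY\mid s=j)=\binom{k-1}{j}^{-1}\sum_{y\notin\bY}p(\x,y).
\end{equation}
It helps to keep the true label in the picture. Draw $(\x,y)$ and $s$ independently, and let $\bY$ be a uniformly random $s$-element subset of $\cY\setminus\{y\}$. Summing over $y$ gives exactly Eq.~\eqref{eq:model}, so we work with this construction.

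\subsection{Virtual Labels}\label{sec:virtual}
Define
\begin{equation}\label{eq:loss}
a_c=1-\frac{k-1}{s}\,\I[c\in\bY],\qquad
\bL(f(\x),\bY)=\sum_{c=1}^k a_c\,\cL(f(\x),c).
\end{equation}
The coefficient $a_c$ is $1$ outside $\bY$ and $-(k-1-s)/s$ inside it, so $\bL$ is the corrected loss of \citet[Eq.~(10)]{feng}. Put $b_j=2k-2j-1$.

\begin{lemma}\label{lem:virtual}
We have $\E[a_c\mid\x,y,s]=\I[c=y]$ for every class $c$, and $\sum_{c}|a_c|=b_s$.
\end{lemma}
See Appendix~\ref{app:virtual} for the proof.

\section{Learning with Multiple Complementary Labels}
We now state the risk identity and the error bound, and then discuss the weights.

\subsection{Unbiased Risk Estimator}
Write $\overline{R}_j(f)=\E[\bL(f(\x),\bY)\mid s=j]$.

\begin{theorem}[Theorem~3 of \citealp{feng}]\label{thm:unbiased}
For any loss and any $f$ for which these expectations exist, $\overline{R}_j(f)=R(f)$ for every $j$. Hence $R(f)=\sum_{j=1}^{k-1}p(s=j)\overline{R}_j(f)$.
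\end{theorem}
See Appendix~\ref{app:unbiased} for the proof.

Let $s_i=|\bY_i|$, and let $n_j$ count the examples with $s_i=j$. Choose weights $w_j\ge0$ with sum one, which may depend on $s_1,\dots,s_n$, and set
\begin{equation}\label{eq:emp}
\widehat{R}(f)=\sum_{i=1}^n\frac{w_{s_i}}{n_{s_i}}\,\bL(f(\x_i),\bY_i).
\end{equation}
The choice $w_j=p(s=j)$ is the empirical risk for which \citet[Appendix~C]{feng} prove their Theorem~4. The choice $w_j=n_j/n$ is the plain sample mean in their Eq.~(11).

\subsection{Estimation Error Bound}\label{sec:bound}
The next lemma replaces the contribution of one example by random signs. The function $u$ stands for the contribution of all the others.

\begin{lemma}\label{lem:replace}
Let $h(f)$, $f\in\cF$, be uniformly bounded functions of a random example $(\x,\bY)$ such that $|h(f)-h(g)|\le\lambda\|f(\x)-g(\x)\|$ for all $f,g\in\cF$, with a constant $\lambda\ge0$. Let $\sg$ be uniform on $\{-1,1\}^k$ and independent of the example. Then, for every fixed $u:\cF\to\mathbb{R}$,
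\begin{equation}\label{eq:replace}
\E\sup_{f\in\cF}\big[u(f)+\E h(f)-h(f)\big]
\le\E\sup_{f\in\cF}\big[u(f)+4\sqrt3\,\lambda\langle\sg,f(\x)\rangle\big].
\end{equation}
\end{lemma}
See Appendix~\ref{app:replace} for the proof. We take $g$ to maximize $u$, and show that $\E\sup_f[u(f)+2\lambda\|f(\x)-g(\x)\|]$ lies between the two sides. Only this direct argument is, to our knowledge, new. The inequality itself also follows from symmetrization and the results of \citet{maurer}, with $2\sqrt2$ in place of $4\sqrt3$.

Let $\widehat f$ and $f^\star$ minimize $\widehat R$ and $R$ over $\cF$. In the bounds below, terms of zero weight are omitted, and a term of positive weight with $n_j=0$ is $+\infty$.

\begin{theorem}\label{thm:bound}
Let $\cL(\cdot,y)$ be $\rho$-Lipschitz for every $y$, and let $C_{\cL}=\sup_{\x,f,y}\cL(f(\x),y)$ be finite. For $\delta\in(0,1)$, with probability at least $1-\delta$, even conditionally on $s_1,\dots,s_n$,
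\begin{equation}\label{eq:new}
R(\widehat f)-R(f^\star)\le
4\sqrt3\,\rho\sum_{j=1}^{k-1}w_jb_j\sum_{y=1}^k\Rad_{n_j}(\cG_y)
+C_{\cL}\sqrt{2\log\frac1\delta\,\sum_{j=1}^{k-1}\frac{w_j^2b_j^2}{n_j}}.
\end{equation}
For $w_j=p(s=j)$, this implies Theorem~4 of \citet{feng}, namely
\begin{equation}\label{eq:old}
R(\widehat f)-R(f^\star)\le\sum_{j=1}^{k-1}p(s=j)
\bigg(\frac{4\sqrt2\,\rho k(k-1)}{j}\sum_{y=1}^k\Rad_{n_j}(\cG_y)+\frac{C_j}{\sqrt{n_j}}\bigg),
\end{equation}
where $C_j=(4k-4j-2)C_{\cL}\sqrt{\frac12\log\frac{2(k-1)}{\delta}}$.
\end{theorem}
See Appendix~\ref{app:bound} for the proof. In Eq.~\eqref{eq:new}, the cost of observing $j$ wrong classes instead of the true one is the same factor $b_j$ in both terms. Compared with Eq.~\eqref{eq:old}, the coefficient of the complexity falls from order $k^2$ to order $k$ at $j=1$, and from order $k$ to a constant at $j=k-1$. The confidence term no longer contains $\log k$.

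\subsection{Choice of Weights}\label{sec:weights}
For the plain sample mean, the same proof gives Eq.~\eqref{eq:old} with $n_j/n$ in place of $p(s=j)$. The main text of \citet{feng} can also be read as claiming Eq.~\eqref{eq:old} for the sample mean with the probabilities left in place. That mixed statement is true for large samples but false in general.

\begin{proposition}\label{prop:mixed}
Let $\widehat f$ minimize Eq.~\eqref{eq:emp} with $w_j=n_j/n$, under the assumptions of Theorem~\ref{thm:bound}.
\begin{enumerate}
\item[(i)] Eq.~\eqref{eq:old} holds with probability at least $1-\delta$ once $n$ exceeds a threshold depending only on $k$, $p(s)$ and $\delta$.
\item[(ii)] For some learning problem, $n$ and $\delta$, Eq.~\eqref{eq:old} fails with probability greater than $\delta$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:mixed} for the proof. Neither theorem depends on this proposition.

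\section{Conclusion}
We reproved the unbiasedness and the estimation error bound for learning with MCLs. The labeling model enters only through the mean and the $\ell_1$-norm of a virtual label. An elementary replacement lemma and one use of McDiarmid's inequality then give a sharper bound, valid for every weighting of the set sizes.

\appendix
\section{Proofs for the Unbiased Risk Estimator}
\subsection{Proof of Lemma~\ref{lem:virtual}}\label{app:virtual}
The true class is never in $\bY$, so $a_y=1$. Each of the other $k-1$ classes is in $\bY$ with probability $s/(k-1)$, so its coefficient has mean zero. Finally, $\sum_c|a_c|=(k-s)+s\cdot\frac{k-1-s}{s}=b_s$. \qed

\subsection{Proof of Theorem~\ref{thm:unbiased}}\label{app:unbiased}
By Lemma~\ref{lem:virtual} and Eq.~\eqref{eq:loss}, $\E[\bL(f(\x),\bY)\mid\x,y,s=j]=\cL(f(\x),y)$. Average over $(\x,y)$, which is independent of $s$. \qed

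\section{Proofs for the Estimation Error Bound}
\subsection{Proof of Lemma~\ref{lem:replace}}\label{app:replace}
If $\sup u=\infty$, the right side of Eq.~\eqref{eq:replace} is infinite. Otherwise, fix $\varepsilon>0$ and $g\in\cF$ with $u(g)\ge\sup u-\varepsilon$, and let
\[
M=\sup_{f\in\cF}\big[u(f)+2\lambda\|f(\x)-g(\x)\|\big].
\]

\emph{The left side is at most $\E M$.} For every $f$ we have $|h(f)-h(g)|\le\frac12(M-u(f))$, and hence $|\E h(f)-\E h(g)|\le\frac12(\E M-u(f))$. Together these give
\[
u(f)+\E h(f)-h(f)\le\tfrac12(M+\E M)+\E h(g)-h(g).
\]
This upper bound does not depend on $f$, and its mean is $\E M$.

\emph{The right side is at least $\E M-\varepsilon$.} Fix $\x$ and $f$, and put $\vv=f(\x)-g(\x)$ and $S=\langle\sg,\vv\rangle$. Expanding gives $\E S^2=\|\vv\|^2$ and $\E S^4\le3\|\vv\|^4$. As in \citet{littlewood}, H\"older's inequality $(\E S^2)^3\le(\E|S|)^2\,\E S^4$ then yields $\sqrt3\,\E|S|\ge\|\vv\|$. Now keep only $f$ and $g$ in the supremum on the right of Eq.~\eqref{eq:replace}. Since $u(g)\ge u(f)-\varepsilon$, its mean over $\sg$ is at least
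\begin{align*}
u(f)-\varepsilon+4\sqrt3\,\lambda\,\E_{\sg}\max\{\langle\sg,f(\x)\rangle,\langle\sg,g(\x)\rangle\}
&=u(f)-\varepsilon+2\sqrt3\,\lambda\,\E|S|\\
&\ge u(f)+2\lambda\|\vv\|-\varepsilon,
\end{align*}
where we used $\max\{A,B\}=\frac12(A+B+|A-B|)$. Take the supremum over $f$ and then the mean over $\x$.

Letting $\varepsilon\to0$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}
Condition on $s_1,\dots,s_n$. The examples remain independent, and $\x_i\sim p(\x)$. We may assume that $n_j>0$ whenever $w_j>0$, since the bound is otherwise infinite. Put
\[
h_i(f)=\frac{w_{s_i}}{n_{s_i}}\Big(\bL(f(\x_i),\bY_i)-\bL(f^\star(\x_i),\bY_i)\Big),
\qquad t_i=\frac{w_{s_i}b_{s_i}}{n_{s_i}}.
\]
The $\ell_1$-norm in Lemma~\ref{lem:virtual} gives $|h_i(f)|\le C_{\cL}t_i$ and $|h_i(f)-h_i(g)|\le\rho t_i\|f(\x_i)-g(\x_i)\|$. Theorem~\ref{thm:unbiased} gives $\sum_i\E h_i(f)=R(f)-R(f^\star)$ for every fixed $f$, and $\sum_ih_i(\widehat f)\le0$ by the choice of $\widehat f$. Therefore
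\[
R(\widehat f)-R(f^\star)\le\Phi:=\sup_{f\in\cF}\sum_{i=1}^n\big(\E h_i(f)-h_i(f)\big).
\]
For $i=1,\dots,n$ in turn, replace the $i$-th summand by $4\sqrt3\,\rho t_i\langle\sg_i,f(\x_i)\rangle$, with fresh signs $\sg_i$. No step decreases the expected supremum: condition on the other $n-1$ summands and apply Lemma~\ref{lem:replace} with their sum as $u$.\footnote{Subtracting $\langle\sg_i,f^\star(\x_i)\rangle$ from $\langle\sg_i,f(\x_i)\rangle$ changes no mean over the signs and makes all these suprema non-negative. So Tonelli's theorem justifies the conditioning.} Hence
\[
\E\Phi\le4\sqrt3\,\rho\,\E\sup_{f\in\cF}\sum_{i=1}^nt_i\langle\sg_i,f(\x_i)\rangle
\le4\sqrt3\,\rho\sum_{j=1}^{k-1}w_jb_j\sum_{y=1}^k\Rad_{n_j}(\cG_y),
\]
where the last step takes a separate supremum for each size $j$ and coordinate $y$. Changing the $i$-th example changes $\Phi$ by at most $2C_{\cL}t_i$, and $\sum_it_i^2=\sum_jw_j^2b_j^2/n_j$. So Eq.~\eqref{eq:mcd} gives Eq.~\eqref{eq:new}, conditionally on the sizes and therefore also unconditionally.

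It remains to compare constants. A product of consecutive integers is non-negative, so $k(k-1)-2jb_j=(k-2j)(k-2j-1)\ge0$. Also, the $\ell_2$-norm is at most the $\ell_1$-norm. Thus
\begin{equation}\label{eq:compare}
4\sqrt3\,b_j\le\frac{2\sqrt3\,k(k-1)}{j},\qquad
\sqrt{\sum_j\frac{w_j^2b_j^2}{n_j}}\le\sum_j\frac{w_jb_j}{\sqrt{n_j}}.
\end{equation}
Since $2\sqrt3<4\sqrt2$ and $C_j=b_jC_{\cL}\sqrt{2\log(2(k-1)/\delta)}$, Eq.~\eqref{eq:old} follows. \qed

\section{Proof of Proposition~\ref{prop:mixed}}\label{app:mixed}
(i) Define $\kappa>1$ by $\kappa^2=\min\big\{\frac83,\ \log\frac{2(k-1)}{\delta}\big/\log\frac{3}{2\delta}\big\}$. By the law of large numbers, for large $n$ the event that $n_j/n\le\kappa\,p(s=j)$ for all $j$ has probability at least $1-\delta/3$. Apply Eq.~\eqref{eq:new} with $w_j=n_j/n$ and with $2\delta/3$ in place of $\delta$. On that event, Eq.~\eqref{eq:compare} shows that the resulting bound is at most the right side of Eq.~\eqref{eq:old}.

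(ii) Let $k$ be large and even, and let the true label always be $1$. Let $\cF$ consist of the constant functions $\boldsymbol{0}$ and $\boldsymbol{e}_1=(1,0,\dots,0)$, and let $\cL(\vv,c)=\min\{|v_1|,1\}\,\I[c\le2]$. Then $\rho=C_{\cL}=1$, $R(\boldsymbol{0})=0$, $R(\boldsymbol{e}_1)=1$, and $\sum_y\Rad_m(\cG_y)\le m^{-1/2}$. Take
\[
p(s=1)=k^{-2},\quad p(s=k-1)=1-k^{-2},\quad n=k^2+k^3/2,\quad\delta=k^{-3k^2}e^{-k}.
\]
Consider the event that the first $k^2$ label sets equal $\{2\}$ and the others have size $k-1$. As $1-k^{-2}\ge e^{-2/k^2}$, its probability is
\[
\big(k^2(k-1)\big)^{-k^2}(1-k^{-2})^{k^3/2}>\delta.
\]
On this event, $n\widehat R(\boldsymbol{e}_1)=k^2(3-k)+k^3/2<0=n\widehat R(\boldsymbol{0})$. So $\widehat f=\boldsymbol{e}_1$, and the left side of Eq.~\eqref{eq:old} is $1$. However, $\log(2(k-1)/\delta)=O(k^2\log k)$, so the terms $j=1$ and $j=k-1$ on the right side are $O(\sqrt{\log k}/k)$ and $O(\sqrt{(\log k)/k})$. Their sum is less than $1$ for large $k$. \qed

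\end{document}
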